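\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Protocols for 3-Party Contention Resolution\\
Are Not Recurrent for Average or Maximum Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Contention Resolution}, $n$ anonymous devices each need one time slot alone on a shared channel. We study \emph{acknowledgement-based} protocols, where a device finds out only the fate of its own attempts, and all devices start together. Wang found exactly optimal protocols for $n=2$. They have at most three states and restart after every collision. Wang left open whether optimal protocols for $n=3$ are also recurrent in some sense.

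We give a negative answer for average and maximum latency. Call a protocol \emph{recurrent} if it has finitely many states, these eventually communicate, and two out of any three devices in a lasting conflict can reach a common state.
\begin{itemize}
\item {\sc avg} and {\sc max}. For three devices, no recurrent protocol minimizes the expected average latency or the expected maximum latency, although recurrent protocols come arbitrarily close. In particular, an optimal protocol cannot restart after every collision, restart periodically, or switch at a fixed time to the optimal 2-party protocol.
\item {\sc min}. For three devices, the expected time to the first success is not minimized by any finite-state protocol that can always return to its initial state and whose transmission probabilities are all positive. The least probability of having no success in $t$ slots is $\beta^{-2t+o(t)}$, where $\beta$ is the Erd\H{o}s--Szemer\'edi sunflower-free capacity.
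\end{itemize}
The main tool turns a long run of failures into private signals whose three-way correlation is exponentially larger than their pairwise correlations.
\end{abstract}

\section{Introduction}

A contention resolution protocol lets identical devices take turns on a shared channel without a coordinator. We work in the model of Wang~\cite{Wang}.
\begin{description}
\item[Slots.] All $n$ devices start in the same slot. A device \emph{succeeds} when it is the only one to transmit, and then it leaves. Until then it is \emph{active}.
\item[Acknowledgements.] A transmitting device learns whether it succeeded. An idle device learns nothing. There is no noise.
\item[Symmetry.] The devices run one protocol with independent private coins.
\end{description}
The latency of a device is the slot in which it succeeds. The objectives {\sc avg}, {\sc min} and {\sc max} are the expected average, least and greatest latency.

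Two devices that collide know that they have behaved identically so far. They are back where they began, so they may as well restart. This reduces the 2-party problem to the choice of a single sequence of probabilities. This paper asks whether a similar reduction survives the arrival of a third device.

\subsection{Prior Work}

For large $n$ the order of growth is known: the sawtooth protocol finishes in $O(n)$ slots~\cite{Bender}. Exact solutions for small $n$ matter because high-throughput protocols with richer feedback repeatedly resolve conflicts among a few devices~\cite{Capetanakis,MH}. Selfish versions of the problem with two and three players are studied in~\cite{CGNRS2,CGNRS3}, and error exponents for anonymous symmetry breaking in~\cite{ZCY}.

Wang~\cite{Wang} proved that optimal protocols exist for every $n$ and determined them for $n=2$. Under {\sc min} a device transmits with probability $1/2$. Under {\sc avg} and {\sc max} it transmits in one of the next three slots, chosen with specific probabilities, and repeats this after a collision. That paper closes with two questions about $n=3$. Do optimal protocols use only finitely many transmission probabilities? Are they recurrent, in some analogue of the restart property?

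The closest methods come from symmetric rendezvous, a 2-player problem. Weber~\cite{Weber} improved the block-restarting strategy of Anderson and Weber on four locations by finding a negative eigenvalue of a quadratic form that spans several blocks. Cembrano, Fischer and Klimm~\cite{CFK} improved it on any number $n\ge4$ of locations, and Du~\cite{Du} gave multi-block optimality conditions for renewal strategies on the circle. We take from this line of work the idea that past failures are a source of correlation. Our gain comes from a \emph{cubic} term, which has no 2-player counterpart, and we need no knowledge of the quadratic term's sign.

\subsection{New Results}

Our main result (Theorem~\ref{thm:main}) is that no recurrent protocol is optimal for three devices under {\sc avg} or {\sc max}. Recurrence is made precise in Definition~\ref{def:rec}. It allows any finite number of states, arbitrary real probabilities, and an arbitrary opening phase of fixed length. Recurrent protocols approach the optimum, so every one of them is beaten by another (Corollary~\ref{cor:restart}).

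The proof never identifies the optimal protocol. It compares two ways in which a conflict can last a long time: two devices keep making the same choices, or all three keep failing.

If the first event decays no faster than the second, then late conflicts are almost all between two devices in the same state, at least along a sequence of times. An optimal recurrent protocol must then settle into Wang's 2-party protocol. But under that protocol it is the second event that decays more slowly.

If the second event decays more slowly, we improve the protocol as follows.

\begin{center}
\fbox{\begin{minipage}{6in}
\textbf{Reusing failures} (the parameters are part of the protocol):
\begin{description}
\item[Step 1.] Run the old protocol for $t$ slots, of which a sparse set is marked.
\item[Step 2.] Compute $\chi=(-\alpha)^k$, where $k$ is the number of marked slots in which you transmitted and $\alpha>0$ is small.
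\item[Step 3.] Bias your next few decisions by an amount proportional to $\chi$.
\end{description}
\end{minipage}}
\end{center}

In a slot with no success, if two devices are idle then so is the third. We show that this makes the three-way correlation of the signals $\chi$ exponentially larger than their pairwise correlations. The bias can be chosen to profit from it.

Under {\sc min} the same construction rules out finite-state protocols that can always return to their initial state and have only positive transmission probabilities (Theorem~\ref{thm:min}). We also observe that finding the best exponential tail for the first success is equivalent to finding the sunflower-free capacity (Theorem~\ref{thm:sun}).

We do not rule out every finite automaton, and we do not settle Wang's first question.

\paragraph{Organization.}
Section~\ref{sec:model} defines recurrence and records what we need about two devices. Section~\ref{sec:three} proves the theorems. The proofs of Lemma~\ref{lem:unique} and Corollary~\ref{cor:restart} are in the Appendix.

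\section{Problem Formulation}\label{sec:model}

Every past attempt of an active device has failed, so its history is just the binary word of its own actions, with $1$ for transmitting. It can therefore draw its whole \emph{schedule} $x=x_1x_2\cdots\in\{0,1\}^{\mathbb N}$ in advance and follow it until it succeeds. We identify a \emph{policy} with the law $\mu$ of the schedule, and write $\mu(h)$ for the probability that it begins with the word $h$. Every law is a policy in the sense of~\cite{Wang}: after history $h$, transmit with probability $\mu(h1)/\mu(h)$.

\emph{Time $t$} is the moment after slot $t$. If $N_t$ devices are active at time $t$, the cost of a run is $\sum_{t\ge0}c(N_t)$, where
\[
c(j)=j/3\ \text{ for {\sc avg}},\qquad
c(j)=\one(j\ge1)\ \text{ for {\sc max}},\qquad
c(j)=\one(j=3)\ \text{ for {\sc min}}.
\]
For $j\le3$, let $J(\nu_1,\dots,\nu_j)$ be the expected cost when $j$ devices have independent schedules with laws $\nu_1,\dots,\nu_j$. It is linear in each argument. A policy is \emph{optimal} if it minimizes $J(\mu,\mu,\mu)$. The minimum is attained~\cite[Theorem 1]{Wang}, and it is finite, as constant probability $1/2$ shows.

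\subsection{Recurrent Policies}

If $\mu(h)>0$, the \emph{state} $\mu_h$ is the conditional law of the rest of the schedule given the prefix $h$. States are themselves policies. Let $\Sigma_t$ be the set of states of words of length $t$.

\begin{definition}\label{def:rec}
A policy is \emph{recurrent} if it satisfies the following.
\begin{description}
\item[(R1)] It has finitely many states, and there are $t_0,L$ such that for all $t\ge t_0$, each state of $\Sigma_t$ leads to each state of $\Sigma_{t+L}$ in $L$ slots with positive probability.
\item[(R2)] Whenever three devices are active and can all remain so for arbitrarily long, they have positive probability of reaching a time at which all three are active and two are in the same state.
\end{description}
\end{definition}

A finite-state policy that can return to its initial state from every state satisfies (R1), by the cyclic decomposition of irreducible Markov chains.

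\begin{example}\label{ex}
The following policies are recurrent.
\begin{enumerate}
\item Restart after every collision, with a bounded wait before each transmission. The devices in a collision end up in the same state, which gives (R2).
\item Restart every $\ell$ slots, behaving arbitrarily within a block. All devices share a state at the end of each block.
\item Any finite-state policy that can always return to its initial state and has only positive transmission probabilities. For (R2), let two devices transmit in $L$ consecutive slots while the third moves to the state that the first one reaches.
\item Any of these, started after an arbitrary opening phase of fixed length.
\end{enumerate}
\end{example}

\subsection{The 2-Party Optimum}

Under {\sc avg} and {\sc max}, $J(\sigma,\sigma)$ is a constant multiple of the corresponding 2-party objective. Wang~\cite[Corollaries 1 and 2]{Wang} proved that it is minimized by a policy $g$ whose gaps between transmissions are i.i.d., with law $(\pi_1,\pi_2,\pi_3)$ on $\{1,2,3\}$. Numerically,
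\[
\pi\approx(0.5168,\,0.3333,\,0.1498)\ \text{ for {\sc avg}},\qquad
\pi\approx(0.5288,\,0.3703,\,0.1008)\ \text{ for {\sc max}}.
\]
In both cases $g$ has three states, each with transmission probability above $1/2$.

\begin{lemma}\label{lem:unique}
Under {\sc avg} or {\sc max}, $g$ is the only minimizer of $J(\sigma,\sigma)$.
\end{lemma}

See Appendix~\ref{app:unique} for the proof.

\section{Contention Resolution Among Three Parties}\label{sec:three}

\begin{theorem}\label{thm:main}
For $n=3$, no recurrent policy is optimal under {\sc avg}, and none is optimal under {\sc max}.
\end{theorem}

In Sections~\ref{sec:rates}--\ref{sec:pairs}, $\mu$ is a policy of finite cost that satisfies (R1). Constants may depend on $\mu$. We use standard Perron--Frobenius theory~\cite{Seneta}. The \emph{radius} of a weighted digraph is the spectral radius of its weight matrix, and a \emph{component} is a strongly connected component.

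\subsection{Two Decay Rates}\label{sec:rates}

Since $\Sigma_t$ determines $\Sigma_{t+1}$, we may enlarge $t_0$ so that $\Sigma_t$ has some period $d$ for $t\ge t_0$. By (R1), the set $\Sigma=\bigcup_{t\ge t_0}\Sigma_t$ is strongly connected, and it is closed under transitions. Some state in $\Sigma$ allows both actions, since otherwise three devices with equal histories at time $t_0$ would never separate.

Call slot $k>t_0$ \emph{free} if $x_k$ takes both values with positive probability under $\mu$. Any $d$ consecutive slots after $t_0$ include a free one. Applying (R1) to the $L$ slots before a free slot gives a constant $\varepsilon>0$ with the following property.
\begin{description}
\item[(F)] Given its first $t\ge t_0$ bits, a schedule takes either prescribed value in a free slot $k>t+L$ with probability at least $\varepsilon$.
\end{description}

We describe unresolved conflicts by two weighted digraphs, omitting edges of weight zero.

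The \emph{pair graph} $G_2$ has vertex set $\Sigma^2$. For each bit $b$ it has an edge $(\sigma,\tau)\to(\sigma_b,\tau_b)$ of weight $\sigma(b)\tau(b)$. Its diagonal is a component with no outgoing edges. Let $\rho_2>0$ be the radius of the diagonal.

The vertices of the \emph{triple graph} $G_3$ are the triples of states that three active devices occupy with positive probability at some time $t\ge t_0$. For each $(b_1,b_2,b_3)$ with $b_1+b_2+b_3\ne1$, an edge of weight $\prod_i\sigma_i(b_i)$ leads from $(\sigma_1,\sigma_2,\sigma_3)$ to the triple of next states. Let $\rho_3$ be the radius of $G_3$. It is positive, since the three devices may act identically.

A component of $G_3$ is \emph{dominant} if its radius is $\rho_3$. It is \emph{mixed} if for all $i\ne j$ it contains an edge with $b_i\ne b_j$.

\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item[(a)] Two devices in states of $\Sigma$ choose the same next $k$ bits with probability $O(\rho_2^k)$. If their states are equal, this probability is $\Theta(\rho_2^k)$.
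\item[(b)] The off-diagonal part of $G_2$ has radius less than $\rho_2$.
\item[(c)] If $\rho_3>\rho_2$, every dominant component is mixed.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v>0$ be the Perron vector of the diagonal, so that $\sum_b\sigma(b)^2v(\sigma_b)=\rho_2v(\sigma)$. Put $w(\sigma,\tau)=\sqrt{v(\sigma)v(\tau)}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_b\sigma(b)\tau(b)\,w(\sigma_b,\tau_b)\le\rho_2\,w(\sigma,\tau),
\end{equation}
with equality on the diagonal. Iterating gives (a).

By (a), no component of $G_2$ has radius above $\rho_2$. Suppose an off-diagonal component $P$ has radius $\rho_2$. Summing \eqref{eq:cs} against the left Perron vector of $P$ shows that no edge leaves $P$ and that \eqref{eq:cs} is an equality throughout $P$. Put $\psi(\sigma,\tau)=\sqrt{v(\sigma)/v(\tau)}$. Equality in Cauchy--Schwarz says that $\sigma$ and $\tau$ allow the same bits and that
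\[
\sigma(b)\,\psi(\sigma_b,\tau_b)=\tau(b)\,\psi(\sigma,\tau).
\]
Summing over $b$ expresses $\psi(\sigma,\tau)$ as an average of its values at the out-neighbors. By the maximum principle $\psi$ is constant on $P$. Hence $\sigma(b)=\tau(b)$ throughout $P$. As no edge leaves $P$, the laws $\sigma$ and $\tau$ coincide, a contradiction. This proves (b).

In a component of $G_3$ that is not mixed, two of the devices agree along every path. By (a) its radius is at most $\rho_2$, which gives (c).
\end{proof}

\subsection{When Triples Outlast Pairs}

We first find three changes of behavior that interact at third order.

\begin{lemma}\label{lem:third}
Let $(\sigma_1,\sigma_2,\sigma_3)$ lie in a mixed component. Under any of the three objectives there are words $u_1,u_2,u_3$ of equal length, with $\sigma_i(u_i)>0$, such that
\[
\Delta:=J(\nu_1-\sigma_1,\ \nu_2-\sigma_2,\ \nu_3-\sigma_3)>0,
\]
where $\nu_i$ is $\sigma_i$ conditioned to begin with $u_i$.
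\end{lemma}
\begin{proof}
Take a closed walk from the given vertex that uses every edge of its component, and let $\ell$ be its length. Repeat it $R$ times, and let $u_i$ be the bits of device $i$ along the way.

Expand $\Delta$ into eight terms. All are finite, because the vertex occurs with positive probability and $\mu$ has finite cost. We have $J(\nu_1,\nu_2,\nu_3)\ge R\ell$. It suffices to bound the other seven terms independently of $R$.

Start the clock at a time when the vertex occurs. Call a device \emph{scripted} while it is being forced to follow its word. In each of the seven terms at most two devices are scripted. Cut time into windows of $L+\ell+d$ slots. At most one window straddles the end of the scripts. Condition on the past at the start of any other window, and consider the devices then active, if there are any.
\begin{itemize}
\item \emph{All are scripted.} If there are two, they disagree within $\ell$ slots. If there is one, it transmits within $\ell$ slots, since its bit is $1$ on any edge where the other two bits differ.
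\item \emph{Two are scripted and one is not.} The scripted devices disagree in some slot after the first $L$ of the window. That slot is free, so by (F) the third device is idle there with probability at least $\varepsilon$.
\item \emph{At most one is scripted and at least one is not.} Take a free slot after the first $L$. By (F), exactly one of the devices has bit $1$ there with probability at least $\varepsilon^3$.
\end{itemize}
In each case the window contains a success with probability at least $\varepsilon^3$. Each of the seven terms is therefore at most $(L+\ell+d)(1+3\varepsilon^{-3})$.
\end{proof}

Next we construct the signals. For $0<\alpha<1$ and $0\le\theta<1/2$, let $\xi$ equal $-\alpha$ with probability $\theta$ and $1$ otherwise. Its moments are
\[
m_j=\E\,\xi^j=1-\theta+\theta(-\alpha)^j\in(0,1].
\]
For $I\subseteq\{1,2,3\}$ write $b_I=\sum_{i\in I}b_i$. Let $G_3^I$ be $G_3$ with the weight of each edge multiplied by $m_{b_I}$.

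\begin{lemma}\label{lem:gap}
Suppose every dominant component is mixed. There is an $\alpha$ such that, for all small $\theta>0$, the radius of $G_3^{\{1,2,3\}}$ is attained on a dominant component and exceeds the radius of $G_3^{\{1,2\}}$.
\end{lemma}
\begin{proof}
Let $K$ be a dominant component, with left and right Perron vectors $y,z$ normalized by $y\cdot z=1$. Give an edge $e$ from $s$ to $s'$ in $K$ the mass
\[
q(e)=y(s)\,\mathrm{weight}(e)\,z(s')/\rho_3.
\]
This is a probability distribution with full support on the edges of $K$.

Let $r_I(\theta)$ be the radius of $K$ in $G_3^I$. The Perron root is a simple eigenvalue, so
\[
r_I(0)=\rho_3,\qquad r_I'(0)=\rho_3\sum_eq(e)\big((-\alpha)^{b_I}-1\big).
\]
Compare $I=\{1,2,3\}$ with $I=\{1,2\}$. Only edges with $b_3=1$ contribute to the difference. The label $001$ does not occur, because it is a success. The labels $101$ and $011$ contribute $\alpha^2+\alpha$, and $111$ contributes $-\alpha^3-\alpha^2$. Thus
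\[
r_{\{1,2,3\}}'(0)-r_{\{1,2\}}'(0)=\rho_3(\alpha+\alpha^2)\big(q(b_1\ne b_2)-\alpha\,q(111)\big).
\]
As $K$ is mixed, this is positive for small $\alpha$. Choose one $\alpha$ that works for all dominant components. For small $\theta>0$ we then have $r_{\{1,2,3\}}(\theta)>r_{\{1,2\}}(\theta)$ on each of them, and both radii exceed those of all non-dominant components.
\end{proof}

\begin{lemma}\label{lem:improve}
The policy $\mu$ is not optimal in either of the following cases.
\begin{enumerate}
\item[(i)] The objective is {\sc avg} or {\sc max}, and $\rho_3>\rho_2$.
\item[(ii)] The objective is {\sc min}, and every dominant component is mixed.
\end{enumerate}
\end{lemma}
\begin{remark}
We choose a policy at random and show that its average cost is below that of $\mu$. Some fixed outcome is then a better policy. The devices use no shared randomness.
\end{remark}
\begin{proof}
By Lemma~\ref{lem:pair}(c), Lemma~\ref{lem:gap} applies in both cases. Fix $\alpha,\theta$ from it and let $r$ be the radius of $G_3^{\{1,2,3\}}$. In case (i), take $\theta$ small enough that $r>\rho_2$. Choose a vertex $s=(\sigma_1,\sigma_2,\sigma_3)$ in a dominant component that attains $r$, and take $u_1,u_2,u_3,\Delta$ from Lemma~\ref{lem:third}. These stay fixed while $t$ grows.

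\emph{The new policy.} Let $\xi_k$, for $t_0<k\le t$, be independent copies of $\xi$. Independently, let $(\zeta_1,\zeta_2,\zeta_3)$ be uniform among the four sign vectors with product $-1$. For a schedule $x$ and $a\in\{1,2,3\}$ define
\begin{align*}
\chi(x)&=\prod_{t_0<k\le t}\xi_k^{x_k},\\
\varphi_a(x)&=\one(\mu_{x_1\cdots x_t}=\sigma_a)\,\big(\one(x_{t+1}x_{t+2}\cdots\text{ begins with }u_a)-\sigma_a(u_a)\big),\\
D(x)&=\tfrac13\,\chi(x)\sum_a\zeta_a\varphi_a(x).
\end{align*}
Under $\mu$, each $\varphi_a$ has mean zero given the first $t$ bits. Also $|D|\le1$. Hence $\mu'=(1+D)\mu$ is a policy for every outcome of the $\xi_k$ and $\zeta_a$.

Let $x,y,z$ be independent schedules with law $\mu$. Let $\Gamma$ be the cost of their run, which is symmetric and integrable. The cost of $\mu'$ is the expectation over $x,y,z$ of
\[
(1+D(x))(1+D(y))(1+D(z))\,\Gamma.
\]
The signs $\zeta_a$ have mean zero and are pairwise independent. Moreover $\E\,\zeta_a\zeta_b\zeta_c$ is $-1$ for distinct $a,b,c$ and $0$ otherwise. Averaging over all random choices gives
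\begin{equation}\label{eq:expand}
\E J(\mu',\mu',\mu')-J(\mu,\mu,\mu)=\tfrac13Q_t-\tfrac29T_t,
\end{equation}
where
\begin{align*}
Q_t&=\sum_a\E\big[\chi(x)\chi(y)\,\varphi_a(x)\varphi_a(y)\,\Gamma\big],\\
T_t&=\E\big[\chi(x)\chi(y)\chi(z)\,\varphi_1(x)\varphi_2(y)\varphi_3(z)\,\Gamma\big].
\end{align*}

Condition on the first $t$ bits of the three schedules. Averaging over the $\xi_k$ turns the products of signals into
\[
\prod_km_{x_k+y_k}\qquad\text{and}\qquad\prod_km_{x_k+y_k+z_k}.
\]
The cost already incurred contributes nothing, because each $\varphi_a$ has conditional mean zero. For the same reason, a term vanishes if a device carrying a factor $\varphi_a$ has already left: the cost does not depend on that device's later bits.

\emph{The quadratic term.} Only prefixes that leave devices 1 and 2 active count in $Q_t$. Their expected remaining cost is bounded by a constant, since only finitely many configurations of states occur and each has finite remaining cost.

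Let $r'<r$ exceed the radius of $G_3^{\{1,2\}}$, and in case (i) let it also exceed $\rho_2$. Weight each prefix triple by its probability times $\prod_km_{x_k+y_k}$. Those with all three devices active have total weight $O(r'^{\,t})$. In case (ii) no others count, as their remaining cost is zero.

In case (i), device 3 may have left in a slot $k\le t$, after which devices 1 and 2 agreed. By Lemma~\ref{lem:pair}(a) these prefixes have weight $O(r'^{\,k}\rho_2^{t-k})$. Summing over $k$, we get $|Q_t|=O(r'^{\,t})$ in both cases.

\emph{The cubic term.} Only prefixes that end at the vertex $s$ count in $T_t$. Therefore
\[
T_t=W_t\,\Delta\prod_i\sigma_i(u_i),
\]
where $W_t$ is the sum over these prefixes of their probability times $\prod_km_{x_k+y_k+z_k}$. The vertex $s$ is reached with positive probability, and it lies in a component of $G_3^{\{1,2,3\}}$ of radius $r$. So there is a $\gamma>0$ with $W_t\ge\gamma r^t$ for infinitely many $t$. As $\Delta>0$ and $r>r'$, the right side of \eqref{eq:expand} is negative for some $t$.
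\end{proof}

\subsection{{\sc Avg} and {\sc Max}: When Pairs Last at Least as Long}\label{sec:pairs}

Call two devices \emph{twins} if they are the only active ones and are in the same state. At time $t$, let $A_t$ be the probability that three devices are active, $B_t$ the probability that exactly two are active and their states differ, and $C_t$ the probability that there are twins. Note that $A_t>0$ for all $t$.

\begin{lemma}\label{lem:twins}
If $\mu$ is recurrent and $\rho_3\le\rho_2$, then $\liminf_{t\to\infty}(A_t+B_t)/C_t=0$.
\end{lemma}
\begin{proof}
Suppose three devices are active at a time $t\ge t_0$, and devices 1 and 2 share a state. By (R1), with positive probability these two follow a common word to a state that allows both actions, and the schedule of device 3 reaches that state at the same time. With positive probability the next bits are then $0,0,1$. Devices 1 and 2 cannot succeed along the way, and device 3 has left by the end. So twins arise with positive probability.

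Call a vertex of $G_3$ \emph{lasting} if arbitrarily long paths start from it. By (R2), the previous paragraph and finiteness, there is an $M$ such that every lasting vertex produces twins within $M$ slots with probability $\Omega(1)$. Take $M$ at least the number of vertices of $G_3$. Three devices that are active at time $k+M$ were then at a lasting vertex at time $k$.

For $t_0\le k\le t-M$, consider the event that three devices are active at time $k$, twins arise by time $k+M$, and they are still twins at time $t$. By Lemma~\ref{lem:pair}(a) its probability is $\Omega(A_{k+M}\,\rho_2^{t-k})$. A run belongs to at most $M$ of these events. Put
\[
e_k=A_k\rho_2^{-k},\qquad E_t=\sum_{k=t_0}^te_k.
\]
Summing over $k$, and absorbing the first $M$ terms of $E_t$ into the constant, gives
\[
C_t=\Omega(\rho_2^tE_t)\qquad(t\ge t_0+M).
\]

A pair in different states at time $t$ has been off the diagonal of $G_2$ since the third device left, or since time $t_0$ if that is later. By Lemma~\ref{lem:pair}(b) there is a $\kappa\in(0,1)$ such that
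\[
A_t+B_t=O(\rho_2^tH_t),\qquad H_t=\sum_{k=t_0}^te_k\kappa^{t-k}.
\]

If the lemma fails, there is a $\delta>0$ with $H_t\ge\delta E_t$ for all $t$ from some $t_1$ on. Then
\[
\delta\sum_{t=t_1}^NE_t\le\sum_{t=t_0}^NH_t\le\frac{E_N}{1-\kappa}\qquad\text{for all }N\ge t_1.
\]
This forces the partial sums of $(E_t)$ to grow exponentially. But $\rho_3\le\rho_2$ implies that $e_k$ grows at most polynomially, a contradiction.
\end{proof}

\begin{lemma}\label{lem:switch}
If $\mu$ is recurrent and optimal under {\sc avg} or {\sc max}, and $\rho_3\le\rho_2$, then $g\in\Sigma$.
\end{lemma}
\begin{proof}
Suppose $g\notin\Sigma$. By Lemma~\ref{lem:unique} there is a $\delta>0$ with $J(\sigma,\sigma)\ge J(g,g)+\delta$ for all $\sigma\in\Sigma$. Let $\mu^{(t)}$ follow $\mu$ up to and including its first transmission after time $t\ge t_0$, and then follow $g$. We compare it with $\mu$, given the configuration at time $t$.
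\begin{itemize}
\item If at most one device is active, nothing changes.
\item If there are twins, nothing changes unless their next transmissions fall in the same slot. That has probability at least some $\eta>0$, uniformly over $\Sigma$. Both devices then switch to $g$, which saves at least $\delta$ in expectation.
\item In all other cases the expected remaining cost under $\mu^{(t)}$ is $O(1)$. Indeed, each device makes its next transmission in $O(1)$ expected time. Once all active devices follow $g$, any two consecutive slots contain a success with probability $\Omega(1)$: all may transmit in the first and exactly one in the second.
\end{itemize}
The cost therefore changes by at most $-\eta\delta C_t+O(A_t+B_t)$. By Lemma~\ref{lem:twins} this is negative for some $t$, contradicting optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be recurrent and optimal. Lemma~\ref{lem:improve} gives $\rho_3\le\rho_2$, and Lemma~\ref{lem:switch} gives $g\in\Sigma$. Since $\Sigma$ is strongly connected and closed, it consists of the three states of $g$.

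Decomposing walks on the diagonal of $G_2$ at their returns to $(g,g)$ shows that $\sum_{k=1}^3\pi_k^2\rho_2^{-k}=1$. Under both objectives,
\[
\sum_{k=1}^3\pi_k^2(8/5)^k<0.53^2\cdot1.6+0.38^2\cdot1.6^2+0.15^2\cdot1.6^3<0.92.
\]
Hence $\rho_2<5/8$.

Every transmission probability of $g$ lies in $[1/2,1]$. The probability that exactly one of three devices transmits is affine in each of their transmission probabilities. Its maximum over $[1/2,1]^3$ is therefore attained at a corner, and it equals $3/8$. So the edges leaving each vertex of $G_3$ have total weight at least $5/8$. Thus $\rho_3\ge5/8>\rho_2$, a contradiction.
\end{proof}

Part (a) of the next corollary says that the restart theorem for two devices \cite[Theorem 2]{Wang} fails for three. The proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:restart}
Let $n=3$ and let the objective be {\sc avg} or {\sc max}.
\begin{enumerate}
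\item[(a)] No policy that restarts after every collision is optimal, even if it uses an infinite sequence of probabilities.
\item[(b)] The optimal cost is the infimum of the costs of recurrent policies, and this infimum is not attained.
\end{enumerate}
\end{corollary}

\subsection{{\sc Min}: The First Success}

For two devices a constant probability is optimal under {\sc min}~\cite{Wang}. For three, the best constant is $1/3$ and costs $9/4$. Transmitting in one uniformly chosen slot out of every three costs only $(1+\frac59+\frac13)/(1-\frac19)=17/8$. The next theorem rules out a much larger family than the constants.

\begin{theorem}\label{thm:min}
Let $n=3$. A finite-state policy that can return to its initial state from every state, and whose transmission probabilities are all positive, is not optimal under {\sc min}.
\end{theorem}
\begin{proof}
We may assume that the cost is finite, and (R1) holds. From any vertex of $G_3$, let devices 1 and 2 transmit for $L$ slots while device 3 moves to the state that device 1 reaches. Then do the same with devices 2 and 3 exchanged. So every vertex leads to the diagonal.

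The diagonal is strongly connected and contains the initial triple, from which every vertex is reachable. Hence $G_3$ is a single component. It is mixed, since all labels $011,101,110$ leave a diagonal vertex whose state allows both actions. Apply Lemma~\ref{lem:improve}(ii).
\end{proof}

Three distinct sets form a \emph{sunflower} if their pairwise intersections coincide. Let $F_t$ be the largest size of a sunflower-free family of subsets of $\{1,\dots,t\}$. The \emph{sunflower-free capacity} is $\beta=\limsup_tF_t^{1/t}$. Its study goes back to Erd\H{o}s and Szemer\'edi~\cite{ES}, and it satisfies $1.551\le\beta\le3/2^{2/3}$~\cite{DEGKM,NS}.

\begin{theorem}\label{thm:sun}
Let $n=3$, and let $p_t$ be the least probability, over all policies, of having no success in the first $t$ slots. Then
\[
\frac{3}{16F_t^2}\le p_t\le\frac{(t+1)^2}{F_t^2},
\qquad\text{and}\qquad
\lim_{t\to\infty}p_t^{1/t}=\beta^{-2}.
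\]
\end{theorem}
\begin{proof}
Represent a schedule by its set of idle slots among the first $t$. There is no success exactly when no slot lies in exactly two of the three sets, that is, when the pairwise intersections coincide. Call such a triple \emph{bad}, allowing repeated sets.

A largest sunflower-free family has at least $F_t/(t+1)$ members of some one size. As observed in~\cite{NS}, a bad triple of these consists of three equal sets. Choosing one of them uniformly gives the upper bound.

For the lower bound we use the deletion method. Draw $4F_t$ independent sets from a policy attaining $p_t$, and delete one sample from each bad triple of samples. What remains is sunflower-free and contains no set three times, so at least $2F_t$ samples were deleted. Taking expectations gives $p_t(4F_t)^3/6\ge2F_t$.

Running two policies in succession shows that $p_{s+t}\le p_sp_t$. So the limit exists, and the two bounds identify it.
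\end{proof}

\section{Conclusion}

Under {\sc avg} and {\sc max}, the restart structure that makes the 2-party problem solvable does not extend to three parties. A recurrent protocol either treats its last two devices suboptimally or discards a useful correlation among all three.

Several questions remain. We have not excluded finite automata that violate (R1) or (R2), such as those that give the devices permanent roles. Nor do we know whether an optimal protocol needs infinitely many distinct probabilities. Under {\sc min}, a recurrent protocol that sometimes forces a device to idle could still be optimal. For $n\ge4$, two idle devices no longer force the rest to be idle in a failed slot, so Lemma~\ref{lem:gap} would need a replacement.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:unique} --- Uniqueness for Two Parties}\label{app:unique}

We use the first-collision decomposition of~\cite{Wang}. Let $T(j,k)$ be $(j+k)/2$ or $\max(j,k)$, according to the objective, and let $V$ be the optimal 2-party value of $\E T$.

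Let $\sigma$ be a minimizer. Let $\pi$ be the law of its first transmission slot, and let $S,S'$ be independent with law $\pi$. The cost of $\sigma$ is
\[
\E T(S,S')+\sum_k\pi_k^2V_k,
\]
where $V_k\ge V$ is the cost of the state reached after a first transmission in slot $k$. These states, and $\pi$, can be chosen independently of one another. Hence $V_k=V$ whenever $\pi_k>0$, and $\pi$ minimizes $\E T(S,S')+V\sum_k\pi_k^2$.

Put $f(k)=\E T(k,S)$. Moving a small mass from one slot to another shows that $f(k)+V\pi_k$ equals a constant $\lambda$ on the support of $\pi$ and is at least $\lambda$ elsewhere. Thus $V\pi_k=(\lambda-f(k))_+$. The increment $f(k+1)-f(k)$ is $1/2$ for {\sc avg} and $\Prob(S\le k)$ for {\sc max}. Therefore
\[
\pi_{k+1}=\Big(\pi_k-\frac1{2V}\Big)_+
\qquad\text{or}\qquad
\pi_{k+1}=\Big(\pi_k-\frac{\pi_1+\dots+\pi_k}{V}\Big)_+,
\]
respectively. In both cases $\pi_1$ determines the sequence. Its sum is strictly increasing in $\pi_1$ in the first case and proportional to $\pi_1$ in the second, so only one value of $\pi_1$ gives sum $1$.

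All minimizers thus have the same first gap law, and after a transmission they are again in a minimizing state. By induction their gaps are i.i.d.\ with that law, so $\sigma=g$. \qed

\subsection{Proof of Corollary~\ref{cor:restart} --- Restarting Policies}\label{app:cor}

Let $\mu$ be optimal for three devices, with cost $V^*$.

(a) Let $S$ be the first transmission slot, which is finite almost surely. Fix $k$ with $\Prob(S=k)>0$, and let $\nu$ be $\mu$ conditioned on $S=k$. For small $\eta$ of either sign, $\mu+\eta(\nu-\mu)$ is a policy. Its cost is a polynomial in $\eta$ with finite coefficients and a minimum at $0$. The derivative there vanishes, so $J(\nu,\mu,\mu)=V^*$.

A device with $S=k$ has latency at least $k$, so $J(\nu,\mu,\mu)\ge k/3$. Hence $S\le3V^*$ almost surely. If $\mu$ restarted after every collision, it would be recurrent by Example~\ref{ex}, contrary to Theorem~\ref{thm:main}.

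(b) Let $\mu^{[\ell]}$ restart $\mu$ every $\ell$ slots. It is recurrent. Deleting a device from a run never delays the others, since by induction on time the active set of the smaller run is contained in that of the larger.

So, however many devices enter a block, its expected cost is at most $V^*$. The probability that some device outlasts the block is at most $\eta_\ell$, the probability that some device is active at time $\ell$ when three devices run $\mu$. Since $\eta_\ell\to0$, the cost of $\mu^{[\ell]}$ is at most $V^*/(1-\eta_\ell)\to V^*$. By Theorem~\ref{thm:main}, no recurrent policy attains $V^*$. \qed

\end{document}
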